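\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Pe}{\operatorname{Pe}}
\newcommand{\Path}{\operatorname{Path}}
\newcommand{\Fr}{\operatorname{Fr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\Sel}{\operatorname{Sel}}
\newcommand{\Z}{\mathbb Z}

\title{A Superpolynomial Lower Bound for Local Improvement Rules with Bounded Memory in Stochastic Discounted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
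Call an improvement rule \emph{local} if it sees only the transition structure and discount, the current strategy, the exact value of every state, and the exact advantage of every improving action. For every $\varepsilon>0$, each local rule that keeps at most $N^{1-\varepsilon}$ bits between iterations needs $N^{\Omega(\log N/\log\log N)}$ iterations, with high probability, on some family of $N$-state turn-based stochastic discounted games. The bound is unconditional. The rule may randomize, use unlimited computation, and switch any number of states at once. In the construction, the minimizer's best response evaluates a pseudorandom generator and conceals the switches that make real progress. Return gates and a Ramsey argument then make the observed numbers useless. The numerical data of the games have superpolynomial bit length, so the result excludes iteration bounds polynomial in the numbers of states and actions, and not bounds polynomial in the encoding length.
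\end{abstract}

\section{Introduction}

Lower bounds for strategy iteration are usually proved one rule at a time. Qiao and Yao~\cite{QY} and Mei~\cite{Mei} show that Dantzig's rule, which is strongly polynomial on deterministic Markov decision processes (MDPs)~\cite{PY}, becomes exponential once an opponent is added. Their explanation is that the minimizing player (Min) can reshape the advantages that guide the maximizing player (Max) without changing the value of any Max strategy. This explanation does not seem specific to Dantzig's rule. Can some other use of values and advantages, helped by randomness and by a record of earlier iterations, restore a polynomial bound?

A negative answer must overcome a basic obstacle. At every nonoptimal strategy, some improving switch agrees with an optimal strategy. A game with $n$ Max states can therefore always be solved in $n$ switches, and a rule that reads all rewards and has unlimited computation finds them. A lower bound for a broad class of rules has to keep the useful switches available at all times and prevent the rule from recognizing them. Classical binary counters reuse the same few gadgets, whose roles a rule with memory could learn.

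This paper gives a negative answer for stochastic games and rules of almost linear memory. Min's side of the game keeps reassigning the roles of Max's states, and it does so inside each strategy evaluation. Max sees a long sequence of random-looking targets and learns almost nothing about which switches will matter later.

\subsection{Main contributions}

\textbf{A lower bound for all local rules with bounded memory.} A local rule knows the game apart from its rewards. At each iteration it observes the current strategy, the exact value vector, and the exact positive advantages (Definition~\ref{def:rule}). Theorem~\ref{thm:main} constructs, for $S\ge n$, one arena with $n$ Max states and $n^{O(1)}S\log^2S$ states in total. For every local rule with $S$ bits of memory, some rewards on this arena force $n^{\Omega(\log n/\log\log n)}$ iterations. Hence no local rule with $N^{1-\varepsilon}$ bits is strongly polynomial (Corollary~\ref{cor:memory}). The bound covers the rules of Dantzig, Howard, Bland, Cunningham and Zadeh, Random-Edge, Random-Facet, and all their adaptive combinations within the memory budget.

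\textbf{Dependence on the number of Max states.} Random-Facet solves games with $n$ two-action Max states in $e^{O(\sqrt n)}$ expected iterations, however large Min's side is~\cite{Ludwig,Gartner}. Theorem~\ref{thm:finite} shows that no local rule with finite memory, of any size, improves this to a polynomial in $n$.

\textbf{From numbers to signs.} Theorem~\ref{thm:transfer} is a general transfer. Given a finite family of games in network form and a local rule with finite memory, it modifies the games so that the rule behaves almost exactly like one that sees only which switches improve. The proof combines the return gates of~\cite{QY} with Gallai's theorem.

\textbf{Scope.} The games are stochastic, and their numerical data do not have polynomial bit length. A local rule does not observe negative advantages, Min's response, or the values of hypothetical strategies. In particular, the modified simplex and lookahead rules of~\cite{QY} are not local in this sense.

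\subsection{Related work}

For a fixed discount, Howard's rule is strongly polynomial on turn-based stochastic games~\cite{HMZ}. Without that restriction, exponential or subexponential lower bounds are known for many individual rules~\cite{Friedmann,FHZ,AF,DFH}. Those bounds are quantitatively stronger than the one proved here, but each construction is tailored to its rule.

The closest results for classes of rules on concrete instances are due to Disser, Loho, Maat and Mosis~\cite{DLMM}. They prove a superpolynomial bound for deterministic rules that see only the index order of the improving switches and have $o(N/\log N)$ memory \emph{states}, that is, fewer than $\log N$ bits. They also prove a subexponential bound for deterministic memoryless rules that see rankings by index, reduced cost and objective gain. Theorem~\ref{thm:main} allows almost linearly many memory \emph{bits}, randomization, the identities of the switches, and exact numbers. In other respects their results are stronger: they hold for parity games or MDPs and carry over to linear programs.

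Balig\'acs, Disser and Mosis~\cite{BDM} prove that every randomized algorithm needs $n^{\Omega(\log n)}$ queries to find the sink of an acyclic unique sink orientation of the $n$-cube. They allow arbitrary queries and unlimited memory, but note that their orientations are not guaranteed to be realizable. The counter in Section~\ref{sec:counter} shares two features with theirs: threshold tests on random blocks, and a density of improving switches that decreases geometrically from level to level. Restarting an independent instance inside a face goes back to~\cite{SS,MS}. The main task here is to obtain such behavior from an actual game that is much smaller than the length of the run.

Algorithms that read the rewards are outside the model. Deterministic discounted games have a strongly polynomial algorithm~\cite{LXF}, and stochastic mean-payoff games can be decided in quasipolynomial time in the bit model~\cite{OpenAI}.

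Several ingredients are borrowed. The locks below are programmable versions of the cycle gadgets in~\cite{Friedmann,FHZ}, combined as in the tribes function~\cite{BL}. MDPs are known to evaluate Boolean circuits~\cite{PT}. The generator is Nisan's~\cite{Nisan}, potential transformations appear in~\cite{GKK}, and the use of Ramsey theory to remove numerical information follows Yao~\cite{Yao}.

\section{Game model and strategy iteration}\label{sec:model}

\subsection{Game model and basic notation}

An \emph{arena} consists of $N$ states, each owned by Max or Min, a nonempty finite action set at each state, a rational distribution $p_a$ of the next state for each action $a$, and a rational discount $\gamma\in(0,1)$. A \emph{game} is an arena with a rational reward $c(a)$ for each action. Max maximizes the expected discounted sum of rewards, and Min minimizes it.

For a stationary Max strategy $\sigma$, let $W^\sigma$ be the value vector under Min's best response. It is the unique solution of the Bellman equations with Max's actions fixed. The advantage of a Max action $a$ at state $x$ is
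\[
 G_\sigma(a)=c(a)+\gamma\sum_y p_a(y)W^\sigma(y)-W^\sigma(x).
\]
The action is \emph{improving} if $G_\sigma(a)>0$. Write $G^+_\sigma(a)=\max\{G_\sigma(a),0\}$. An iteration switches a nonempty set of states to improving actions, and a run ends when no action improves.

In all games below, Max has $n$ states with two actions each, so $\sigma\in\{0,1\}^n$. Action $b$ at state $i$ is the \emph{literal} $(i,b)$. The \emph{improving set} $I\subseteq[n]$ consists of the states that have an improving action. Logarithms have base two.

\subsection{Improvement rules}

\begin{definition}\label{def:rule}
A \emph{local rule with $S$ bits of memory} on an arena has a memory state in $\{0,1\}^S$, with a fixed initial value. It is an arbitrary function that maps the memory state and the observation $(\sigma,W^\sigma,G_\sigma^+)$ to a probability distribution over pairs consisting of a new memory state and a nonempty set of improving switches. A \emph{sign rule} is defined in the same way with the observation $(\sigma,I)$.
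\end{definition}

The function may depend on the whole arena and need not be computable. It is extended arbitrarily to observations that arise from no game. Only the information carried between iterations is limited.

\subsection{Stopping networks}

It is convenient to design the Bellman equations first and introduce the discount afterwards. A \emph{network} is a finite system of equations with one unknown per \emph{gate}. The sink $Z_0$ equals zero. An \emph{average gate} equals a rational constant plus a convex combination of its inputs with positive rational weights. A \emph{min gate} equals the minimum of its inputs. For $i\in[n]$, the \emph{choice gate} $W_i$ has inputs $Q_{i,0},Q_{i,1}$ and equals $Q_{i,\sigma_i}$. Max gates are defined analogously and occur only inside one proof. Cycles are allowed, and the name of a gate also denotes its value.

Define \emph{grounded} gates inductively. The sink is grounded, an average gate is grounded if some input is, and any other gate is grounded if all its inputs are. The network is \emph{stopping} if every gate is grounded. \emph{Damping} by $\gamma_0\le1$ multiplies every input of every gate by $\gamma_0$.

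\begin{lemma}\label{lem:network}
For each $\sigma$, a stopping network has a unique solution, and the damped solutions converge to it as $\gamma_0\to1$. If a set $\Gamma'$ of nonsink gates has only nonnegative constants, then each gate of $\Gamma'$ is at least the smallest input of $\Gamma'$ that lies outside $\Gamma'$.
\end{lemma}
\begin{proof}
Let there be $m$ gates. Walk from a gate to one of its inputs, following the weights at average gates and arbitrary choices elsewhere. The walk reaches the sink within $m$ steps with probability at least some fixed $p>0$. Hence the $m$th iterate of the map given by the equations is a $(1-p)$-contraction in the sup norm, for every $\gamma_0\le1$. This proves the first assertion. For the second, follow inputs that attain the minima and maxima. The value of a gate is the expected sum of the constants collected inside $\Gamma'$ plus the expected value of the first gate outside $\Gamma'$.
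\end{proof}

\section{Lower bounds for local rules}\label{sec:main}

Section~\ref{sec:counter} defines a number $T_n=n^{\Omega(\log n/\log\log n)}$. All runs start from $\sigma=0^n$.

\begin{theorem}[A common arena for all rules with $S$ bits]\label{thm:main}
There is a constant $C$ such that, for every sufficiently large $n$ and every $S\ge n$, there is an arena with $n$ Max states, at most two actions per state, and
\[
 N\le n^CS\log^2S
\]
states, with the following property. For every local rule with $S$ bits of memory, there are rewards under which the rule makes at least $T_n$ iterations with probability at least $1-1/n$.
\end{theorem}

\begin{corollary}[Almost linear memory does not suffice]\label{cor:memory}
Fix $\varepsilon\in(0,1)$ and $d\ge0$. Suppose a local rule uses at most $n^dN^{1-\varepsilon}$ bits on arenas with $N$ states, of which $n$ belong to Max. Then for infinitely many $N$ there is an $N$-state game, with at most two actions per state, on which the rule makes $N^{\Omega(\log N/\log\log N)}$ iterations with probability $1-o(1)$. The implied constant depends on $\varepsilon$ and $d$.
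\end{corollary}
\begin{proof}
Take $S=n^k$ for an integer $k\ge(C+d+1)/\varepsilon$. For large $n$, Theorem~\ref{thm:main} gives $n\le N\le n^{C+1}S$. Thus $n^dN^{1-\varepsilon}\le S$ and $\log N=\Theta(\log n)$.
\end{proof}

\begin{theorem}[Arbitrary finite memory]\label{thm:finite}
Let $f$ be any function from the integers to the integers, and suppose a local rule uses at most $f(N)$ bits on $N$-state arenas. For every sufficiently large $n$, there is a game with $n$ two-action Max states on which the rule makes at least $T_n$ iterations with probability at least $1-1/n$.
\end{theorem}

In Theorem~\ref{thm:finite}, the number of Min states is not polynomial in $n$.

The proofs have four parts. Section~\ref{sec:counter} defines a random counter that no sign rule can shortcut. Section~\ref{sec:network} realizes it by a network. Section~\ref{sec:transfer} turns the network into a game on which a local rule acts as a sign rule. Section~\ref{sec:keys} generates the counter's randomness from a short key.

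\section{A random counter with hidden locks}\label{sec:counter}

The counter runs through phases. In each phase, the improving switches point toward a random target strategy, and the phase ends when Max has almost reached the target on a small random trigger set. Set
\[
 D=\lfloor n^{1/3}\rfloor,\qquad L=\Bigl\lfloor\frac{\log n}{3\log\lambda}\Bigr\rfloor,
\]
where $\lambda$ is the least power of two that is at least $\log^3n$. Let $\theta$ be the least power of two that is at least $\sqrt n$. Throughout, $n$ is sufficiently large.

\subsection{Nodes and their order}

A \emph{node} is a binary string of length less than $D$ with fewer than $L$ zeros. Its \emph{address} $\ad(v)$ is the string $v01\cdots1$ of length $D$. Addresses are exactly the strings of length $D$ with between one and $L$ zeros. The number $T_n$ of nodes therefore satisfies
\[
 (D/L)^L\le T_n\le(D+1)^L\le2^{\log^2n},
\]
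and the left side is $n^{\Omega(\log n/\log\log n)}$. Order the nodes lexicographically by address. There is one phase per node, in this order.

The \emph{closed} and \emph{pending} nodes at $v$ are
\[
 \Cl(v)=\{u: u1\text{ is a prefix of }\ad(v)\},\qquad
 \Pe(v)=\{u: u0\text{ is a prefix of }v\},
\]
where $u$ ranges over nodes. The set $\Path(v)=\Cl(v)\cup\Pe(v)\cup\{v\}$ consists of all nodes that are prefixes of $\ad(v)$. Closed nodes precede $v$. Pending nodes follow $v$ and have fewer zeros than $v$. The addresses beginning with $u1$ form an interval immediately after $\ad(u)$, so
\begin{equation}\label{eq:interval}
 u\in\Cl(v),\quad u<w\le v\quad\Longrightarrow\quad u\in\Cl(w).
\end{equation}

\subsection{Targets, locks and triggers}

For a node $v$ with $j$ zeros, put $\theta_v=\theta\lambda^j\le2n^{5/6}$. The \emph{record} of $v$ consists of a string $\zeta_v\in\{0,1\}^n$ and labels $\ell_v(i)\in\{0,\star,1,\ldots,\lambda\}$ for $i\in[n]$. In a \emph{random record}, all entries are independent, $\zeta_v$ is uniform, and
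\[
 \Pr[\ell_v(i)=\star]=\frac{\lambda}{\theta_v},\qquad
 \Pr[\ell_v(i)=j]=\frac1{8\theta_v}\quad(1\le j\le\lambda).
\]
It can be sampled exactly from $O(n\log n)$ bits. A label is nonzero with probability at most $1/(200D)$.

Given records for all nodes, let $\Phi_v=\{i:\ell_v(i)\ne0\}$. The coordinates in $\Fr(v)=\bigcup_{u\in\Cl(v)}\Phi_u$ are \emph{frozen} at $v$; there are none at the first node. The \emph{target} $z_v$ agrees with the preceding target on $\Fr(v)$ and with $\zeta_v$ elsewhere. The \emph{locks} and the \emph{trigger set} of $v$ are
\[
 C_{v,j}=\{i:\ell_v(i)=j\}\setminus\bigcup_{u\in\Path(v)\setminus\{v\}}\Phi_u
 \quad(1\le j\le\lambda),\qquad
 V_v=\{i:\ell_v(i)=\star\}\setminus\Fr(v).
\]
On these sets, $z_v=\zeta_v$. A lock of $v$ is \emph{complete} under $\sigma$ if $\sigma$ agrees with $z_v$ on it.

\begin{lemma}\label{lem:disjoint}
For every node $v$:
\begin{enumerate}[label=(\alph*),nosep]
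\item $z_v=z_u$ on $\Phi_u$ for each $u\in\Cl(v)$;
\item the locks of the nodes in $\Path(v)$ are pairwise disjoint;
\item the locks and trigger sets of the nodes in $\Cl(v)\cup\{v\}$ are pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:interval}. Sets belonging to one node have different labels. For (b), if $u$ is a proper prefix of $w$, then $u\in\Path(w)$, so the locks of $w$ avoid $\Phi_u$. For (c), if $u<w$ both lie in $\Cl(v)\cup\{v\}$, then $u\in\Cl(w)$ by~\eqref{eq:interval}, so all sets of $w$ avoid $\Phi_u$.
\end{proof}

\subsection{The ideal run}

A game cannot display the target $z_v$ at all strategies, since it must always offer a switch toward the pending locks. The next definition describes strategies at which $z_v$ already offers such switches.

\begin{definition}\label{def:regular}
A pair $(\sigma,v)$ is \emph{regular} if the following hold.
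\begin{enumerate}[label=(R\arabic*),nosep]
\item Each $u\in\Cl(v)$ has a complete lock, and $\sigma$ differs from $z_u$ at fewer than $\lambda$ coordinates of $V_u$.
\item $\sigma$ differs from $z_v$ at $\lambda$ or more coordinates of $V_v$.
\item Each lock $C$ of each $u\in\Pe(v)$ contains a \emph{guard}, meaning a coordinate with $\sigma_i\ne z_u(i)=z_v(i)$. It contains at least $|C|/5$ \emph{decoys}, meaning coordinates with $\sigma_i=z_v(i)\ne z_u(i)$. It contains at most $|C|/10$ coordinates of $\Fr(v)\cup\Phi_v$.
\end{enumerate}
\end{definition}

The \emph{ideal run} of a sign rule starts at $0^n$ and the first node. At a pair $(\sigma,v)$, the rule is shown $I=\{i:\sigma_i\ne z_v(i)\}$ and makes its switches. If the new strategy violates (R2), then $v$ advances to the next node. The run stops when $I$ is empty or the last node is left. It is \emph{regular} if every pair at which a set $I$ is shown is regular. A regular run has at least $T_n$ iterations.

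\begin{lemma}[Ideal runs are regular]\label{lem:regular}
With independent random records, the ideal run of any sign rule is regular with probability $1-e^{-\Omega(\log^3n)}$. This holds uniformly, even for rules with unlimited memory.
\end{lemma}

During phase $v$, the rule knows nothing about the labels of $v$ or the records of later nodes. The phase therefore ends when about $\theta_v$ unfrozen disagreements remain. So few disagreements miss one of the locks of $v$. The locks of pending nodes are about $\lambda$ times larger or more, so until then they still contain guards. Appendix~\ref{app:regular} gives the proof.

\section{Realizing the counter by Min's best response}\label{sec:network}

\begin{theorem}[Realization]\label{thm:realize}
Suppose the record of each node is computed from the node and a nonempty key $\omega$ by a Boolean circuit of size $\Sigma\ge|\omega|$. There is a stopping network without max gates, with $n^{O(1)}\Sigma$ gates, in which only the constants depend on $\omega$, such that for every key and every regular pair $(\sigma,v)$,
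\[
 Q_{i,z_v(i)}>Q_{i,1-z_v(i)}\qquad\text{for all }i\in[n].
\]
\end{theorem}

\subsection{The lock and curtain mechanisms}

The network has $D$ stages on rapidly decreasing scales. Stage $k$ produces a bit $s_k$, and the earlier bits tell it to implement the node $s_1\cdots s_{k-1}$.

The target literals of a lock lead to a \emph{hub}, which leads back to the lock's states with a small positive reward. An incomplete lock leaks, and its hub stays between the values of its guards and its decoys. A complete lock forms a cycle, and its hub jumps to a high cap. The jump sets $s_k=1$ and reprograms all later stages.

This event must be invisible. The switch that causes it lies outside every pending lock, so repeated observations would expose those locks by elimination. The jump therefore also activates a \emph{curtain}: a low value that Min can impose on Max's actions, with offsets that keep displaying the old target. Min can hold the curtain down while $\lambda$ trigger coordinates disagree with that target. The visible change occurs when the curtain lifts, and trigger sets are chosen independently of the pending locks.

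\subsection{Scales, signals and selectors}

Let $J\ge2n$ bound the size of every Boolean circuit used below. Set $\eta=1/n$, $c_D=2^{10J}$ and $c_{k-1}=c_k^{25}$. For $0\le k\le D$, put
\begin{equation}\label{eq:scales}
 \mu_k=c_k^{-1},\quad \Delta_k=c_k^3,\quad \epsilon_k=c_k^{-4},\quad R_k=c_k^5,\quad
 \delta_k=c_k^{-5},\quad A_k=c_k^{16},\quad b_k=c_k^{17}.
\end{equation}
Each level $k$ has a \emph{ground} $Z_k$, where $Z_0$ is the sink. It also has one \emph{signal} gate for each of $s_1,\ldots,s_k$, for each key bit, and for each negation of these bits. The level is \emph{valid} for given bit values if every false signal lies in $[Z_k,Z_k+\Delta_k]$ and every true signal is at least $Z_k+A_k/2$.

The level-zero signals are $Z_0+A_0$ or $Z_0+0$, according to the key. These are the only constants that depend on $\omega$. For $k\ge1$, a gate $U_k$ defined below determines the \emph{floor} and the ground
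\[
 F_k=\tfrac34Z_{k-1}+\tfrac14U_k,\qquad Z_k=F_k+\Delta_k.
\]
Write $E_k=(U_k-Z_{k-1})/4$ and $\rho_k=A_k/A_{k-1}$. The signals for $s_k$, for its negation, and for the copy of a level-$(k-1)$ signal $X$ are the average gates
\begin{align*}
 \tfrac12Z_{k-1}+\tfrac12U_k+\Delta_k&=Z_k+E_k,\\
 Z_{k-1}+\Delta_k+A_k&=Z_k+A_k-E_k,\\
 (\tfrac34-\rho_k)Z_{k-1}+\tfrac14U_k+\rho_kX+\Delta_k&=Z_k+\rho_k(X-Z_{k-1}).
\end{align*}
Since $\rho_k\Delta_{k-1}\le1$, validity passes from level $k-1$ to level $k$ provided that
\begin{equation}\label{eq:valid}
 E_k=A_k\ \text{ if }s_k=1,\qquad 0\le E_k\le\Delta_k\ \text{ if }s_k=0.
\end{equation}

For a Boolean function $f$ of the level-$k$ bits, push the negations of its circuit to the inputs. Replace each binary AND by a minimum and each binary OR by an equal-weight average, and call the output gate $[f]$. At a valid level, $[f]-Z_k$ lies in $[0,\Delta_k]$ if $f$ is false, and is at least $2^{-J-1}A_k$ if $f$ is true.

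Let $\low_r$ be the average of the $r$ smallest entries of a list, or $+\infty$ if there are fewer than $r$. The recursion
\[
 \low_r(x_1,\ldots,x_j)=\min\Bigl\{\low_r(x_1,\ldots,x_{j-1}),\ \tfrac1rx_j+\tfrac{r-1}r\low_{r-1}(x_1,\ldots,x_{j-1})\Bigr\},
\]
with infinite options and zero-weight terms omitted, computes all these averages of $m$ inputs with $O(m^2)$ gates.

A \emph{level-$k$ selector} has inputs $x_1,\ldots,x_m$ with $m\le J$. Boolean circuits on the level-$k$ bits specify a set $K\subseteq[m]$ of \emph{selected} inputs and a \emph{rank} $r\in[m]$. With $\alpha=\delta_k/(4R_k)$, its gates are
\[
 B_j=(1-\alpha)x_j+\alpha[j\notin K],\qquad
 \Sel_k=\min\Bigl\{Z_k+R_k,\ \min_{t\in[m]}\bigl((1-\alpha)\low_t(B_1,\ldots,B_m)+\alpha[t\ne r]\bigr)\Bigr\}.
\]

\begin{lemma}[Selectors]\label{lem:selector}
If level $k$ is valid and every input is at least $Z_k-R_k$, then $\Sel_k$ is within $\delta_k$ of $\min\{Z_k+R_k,\ \low_r(x_j:j\in K)\}$.
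\end{lemma}
\begin{proof}
Subtract $Z_k$ from all values and write $R=R_k$. By~\eqref{eq:scales}, $\alpha[f]$ lies in $[0,\alpha R]$ for false $f$ and is at least $10JR$ for true $f$. Every $B_j$ is at least $-R$, so the terms with $t\ne r$ exceed $R$. An average that includes some $B_j$ with $j\notin K$ is at least $9R$. Hence $\Sel_k=\min\{R,(1-\alpha)^2x+e\}$, where $x=\low_r(x_j:j\in K)\ge-R$ and $0\le e\le2\alpha R$. This is within $4\alpha R=\delta_k$ of $\min\{R,x\}$.
\end{proof}

\subsection{The network}

For a node $u$, let $V_u^+$ consist of the $i\in V_u$ that lie in a lock of some $w\in\Pe(u)$ with $z_w(i)\ne z_u(i)$, and let $V_u^-=V_u\setminus V_u^+$. At $i\in V_u^+$, the nontarget literal is tied to a hub and cannot be lowered. The curtain raises the target literal instead. For a literal $x=(i,b)$, put
\[
 d_u(x)=\begin{cases}30,&b=z_u(i),\\ 0,&b\ne z_u(i)\text{ and }i\in V_u^-,\\ 1,&\text{otherwise.}\end{cases}
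\]

At stage $k\in[D]$, write $u=s_1\cdots s_{k-1}$. If $u$ is not a node, its $\lambda$ locks and its trigger set are empty. The stage is \emph{active} if $u$ is a node and $s_k=1$. Its \emph{lock literals} are $(i,z_u(i))$ for $i$ in a lock of $u$. If it is active, its \emph{raised literals} are $(i,z_u(i))$ for $i\in V_u^+$. Besides $F_k$, $Z_k$ and the level-$k$ signals, the stage has the following gates.

\begin{enumerate}[leftmargin=*]
\item For $j\in[\lambda]$, the hub is
\[
 H_{k,j}=\min\{Z_{k-1}+b_k,\ \eta+\Sel_{k-1}(W_1,\ldots,W_n)\}.
\]
The selected set is $C=C_{u,j}$, and the rank is $\max\{1,|C|-\lfloor|C|/10\rfloor\}$. The hubs feed
\[
 U_k=\min\Bigl\{Z_{k-1}+4A_k,\ \frac1\lambda\sum_jH_{k,j}\Bigr\}.
\]
\item The curtain is
\[
 Y_k=\epsilon_kF_k+(1-\epsilon_k)\Sel_k\bigl((W_i)_{i\in[n]},\ ((1-\epsilon_k)Y_k+\epsilon_kW_i)_{i\in[n]}\bigr).
\]
The rank is $\lambda$. The $i$th input of the first group is selected if $i\in V_u^-$, and that of the second group if $i\in V_u^+$.
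\item For each literal $x$, there are two selectors of rank one:
\begin{align*}
 P_{k,x}&=\Sel_{k-1}(H_{k,1},\ldots,H_{k,\lambda},\ P'_{k,x}),\\
 P'_{k,x}&=\Sel_k\bigl(Y_k,\ Y_k+c_k,\ Y_k+30c_k,\ (1-\mu_k)P_{k+1,x}+\mu_kZ_k\bigr).
\end{align*}
The first selects only $H_{k,j}$ if $x$ is a lock literal of $C_{u,j}$, and only $P'_{k,x}$ if $x$ is not a lock literal of the stage. At an inactive stage, the second selects only its last input. At an active stage, it selects nothing if $x$ is raised, and otherwise selects its last input and $Y_k+d_u(x)c_k$.
\end{enumerate}

A final stage has the rank-one selectors $P_{D+1,x}=\Sel_D(Z_D+1,Z_D+30)$. The second input alone is selected if $s_1\cdots s_D=\ad(v)$ and $x=(i,z_v(i))$ for some node $v$, and the first alone otherwise. The inputs of the choice gates are $Q_x=P_{1,x}$.

The network is stopping. Floors, grounds and signals are grounded by induction on $k$. So are the gates $[f]$, and hence all selector outputs, whatever their inputs. The remaining gates follow. All constants are nonnegative.

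Each selected set and rank is computed in polynomial time from polynomially many records. Only the targets need comment. If $i\in\Fr(v)$, then $z_v(i)=z_u(i)$ for the shortest $u\in\Cl(v)$ with $i\in\Phi_u$. Repeating this step from $u$ gives a longer node, so the recursion ends within $D$ steps. There are polynomially many selectors, and the network therefore has $n^{O(1)}\Sigma$ gates. Appendix~\ref{app:realize} computes its solution at a regular pair and completes the proof of Theorem~\ref{thm:realize}.

\section{From local rules to sign rules via return gates}\label{sec:transfer}

The exact values in this network reveal its locks. Two transformations remove that information. Return gates replace each positive advantage by a freely chosen constant minus a value, up to a common factor. Scaling and a potential transformation then move all observed numbers by an arbitrary homothety. A rule with finite memory has, up to small errors, only finitely many ways to react to these numbers, so the following theorem applies.

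\begin{theorem}[Gallai; see \cite{GRS}]\label{thm:gallai}
For every finite $\Pi\subset\Z^d$ and every $m\ge1$, there is $K$ such that every $m$-coloring of $[K]^d$ has a monochromatic subset of the form $t\Pi+\varphi$, where $t$ is a positive integer and $\varphi\in\Z^d$.
\end{theorem}

\begin{theorem}[Transfer from numbers to signs]\label{thm:transfer}
Consider a finite family of stopping networks without max gates, indexed by $\omega$ and differing only in their constants. Let $\Gamma$ be their set of gates, and suppose all min gates are binary. For every $S$ and every $\tau>0$, there is an arena with $|\Gamma|+2n$ states, $n$ Max states and at most two actions per state, with the following property. For every local rule with $S$ bits, there are a sign rule with $S$ bits and games $\mathcal G_\omega$ on this arena such that, for all $\omega$ and $\sigma$:
\begin{enumerate}[label=(\roman*),nosep]
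\item if $Q_{i,0}\ne Q_{i,1}$ in network $\omega$, then state $i$ improves in $\mathcal G_\omega$ exactly when $Q_{i,1-\sigma_i}>Q_{i,\sigma_i}$;
\item if $\sigma$ is not optimal in $\mathcal G_\omega$, then from every memory state the output distributions of the two rules are within $\tau$ in total variation.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{A finite configuration.} By Lemma~\ref{lem:network}, damping by some rational $\gamma_0\in(0,1)$ preserves all strict inequalities between $Q_{i,0}$ and $Q_{i,1}$, for all $\omega$ and $\sigma$. Let $\nu=\nu^{\omega,\sigma}$ be the damped solution. For a literal $x=(i,b)$, put $A(x)=\gamma_0\nu(Q_x)-\nu(W_i)$, which vanishes if $b=\sigma_i$. Extend $\nu$ by a coordinate $g_x$ with
\[
 \nu(g_x)=\nu(W_i)+\min\{A(x),0\}.
\]
After multiplying all constants by one positive integer, all these numbers are integers. Let $\Pi$ be the finite set of points $\bigl(\nu,(-\nu(W_i))_{i\in[n]}\bigr)$, over all $\omega$ and $\sigma$.

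Partition the set of possible output distributions of a rule into finitely many cells of diameter at most $\tau$. A \emph{color} is a table that assigns a cell to each triple consisting of a memory state, a strategy and a nonempty set $I$. Let $K$ be given by Theorem~\ref{thm:gallai} for $\Pi$ and this number of colors. Choose a rational $\gamma<1$ with $\gamma^2>\gamma_0$ and $(1-\gamma^2)K<1$.

\emph{The arena.} The states are the gates and the $2n$ return gates $g_x$. Max owns the states $W_i$, and literal $x=(i,b)$ leads to $g_x$. At $g_x$, Min can return to $W_i$ or go forward, which leads to $Q_x$ with probability $\gamma_0/\gamma^2$ and otherwise to the sink. A min gate has one action per input, and an average gate has a single action. These actions follow the input or the weights with probability $\gamma_0/\gamma$ and otherwise lead to the sink. The sink is absorbing. Nothing so far depends on the rule.

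\emph{The coloring.} For a grid point $(w,u)$, where $u\in[K]^n$, and for $\sigma$ and $I$, define a formal observation. Its positive advantages are
\[
 G^+(i,b)=\begin{cases}(1-\gamma^2)u_i,& i\in I,\ b\ne\sigma_i,\\0,&\text{otherwise.}\end{cases}
\]
Its values are $w(g)$ at $g\in\Gamma$ and $(w(g_x)+G^+(x))/\gamma$ at $g_x$. Color $(w,u)$ by the cells that contain the local rule's responses to these observations. There is a monochromatic set $t\Pi+(\varphi,\psi)$ in the grid. Fix one of its points, and let the sign rule respond to $(\sigma,I)$ as the local rule responds to the formal observation at that point.

\emph{The rewards.} Give each average gate $t$ times its constant as reward. Give the return action at $g_{(i,b)}$ reward $(1-\gamma^2)\psi_i/\gamma$, and all other actions reward zero. Fix $\omega$ and $\sigma$, and put $w=t\nu+\varphi$ and $u_i=\psi_i-t\nu(W_i)$. The point $(w,u)$ lies in the monochromatic set, so $1\le u_i\le K$.

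Assign the value $t\nu(g)$ to each $g\in\Gamma$. As in~\cite{QY}, the Bellman equation at $g_x$ then reads
\[
 \gamma W^\sigma(g_x)=t\nu(W_i)+\min\{tA(x),(1-\gamma^2)u_i\}.
\]
The minimum is zero for the current literal, so all Bellman equations hold. In general the minimum equals $G_\sigma(x)$ and has the sign of $A(x)$, which proves (i). If $A(x)>0$, then $tA(x)\ge1>(1-\gamma^2)u_i$. Hence $G_\sigma^+=G^+$ and $\gamma W^\sigma(g_x)=t\nu(g_x)+G^+(x)$.

Finally, let $\pi=\varphi$ on $\Gamma$ and $\pi(g_x)=\varphi(g_x)/\gamma$. Add $\pi(y)-\gamma\sum_{y'}p_a(y')\pi(y')$ to the reward of each action $a$ at each state $y$. This adds $\pi$ to every value vector and preserves all advantages. In the resulting game $\mathcal G_\omega$, the observation at $\sigma$ is the formal observation at $(w,u)$. That point has the same color as the point defining the sign rule, which proves (ii).
\end{proof}

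\section{Short keys and the proofs of the lower bounds}\label{sec:keys}

\subsection{Generating the records}

Storing all records in the key would make the game larger than the length of the run. For rules with bounded memory, a much shorter key suffices.

\begin{theorem}[Nisan \cite{Nisan}]\label{thm:nisan}
There is a constant $\beta>0$ with the following property. Let $k\le\beta B$, let $x\in\{0,1\}^B$ be uniform, and draw $f_1,\ldots,f_k$ independently from a pairwise independent family of maps $\{0,1\}^B\to\{0,1\}^B$. Let the block with binary index $j_k\cdots j_1$ be $f_1^{j_1}\circ\cdots\circ f_k^{j_k}(x)$. A machine with at most $2^{\beta B}$ states that reads the $2^k$ blocks once, in order, distinguishes them from independent uniform blocks with advantage at most $2^{-\beta B}$.
\end{theorem}

Use affine maps with Toeplitz matrices over $\mathbb F_2$. The key $\omega=(x,f_1,\ldots,f_k)$ then has $O(kB)$ bits. Fast polynomial multiplication~\cite{CK} computes a block from its index and the key with a circuit of size $O(kB\log^2B)$.

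\begin{lemma}\label{lem:keys}
For $S\ge n$, records can be generated from a key by a circuit of size $n^{O(1)}S\log^2S$, with key length at most this size, so that the following holds. For every sign rule with $S$ bits, the ideal run under a uniform key is regular with probability $1-e^{-\Omega(\log^3n)}$.
\end{lemma}
\begin{proof}
Every node has exactly one of the forms $1^j$ and $u01^j$, where $u$ is a node. Block zero supplies the records of the nodes $1^j$. A block associated with $u$ supplies the records of the nodes $u01^j$. To index that block, replace each bit $b$ of $u$ by the base-four digit $b+1$, pad on the right with zeros to $D$ digits, and add one. The indices have $k=2D+1$ bits and list the nodes in preorder.

Fix the rule's random choices for all iterations. A machine can simulate the ideal run and check its regularity while storing the rule's memory, the iteration number, $\sigma$, $v$, $z_v$, its position in the input, and the records supplied by block zero and by the blocks of $\Path(v)$. Indeed, regularity at $v$ involves only $z_v$ and records of nodes $w\in\Path(u)$ with $u\in\Path(v)$. Such a $w$ is a prefix of $u$ or has the form $u01^j$, so its record is stored. Since addresses increase, nodes enter $\Path(v)$ in preorder and never reenter. The machine therefore reads the blocks once, in order.

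There are at most $nT_n$ iterations, and $O(D^2)$ records are stored. The machine thus needs $S+O(n^2)$ bits. Apply Theorem~\ref{thm:nisan} with a sufficiently large $B=O(S+n^2)$, and use Lemma~\ref{lem:regular}. Averaging over the rule's choices completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:finite}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:realize} to the circuit of Lemma~\ref{lem:keys}, and split the min gates into binary ones. Theorem~\ref{thm:transfer}, with $\tau=1/(2nT_n)$, gives an arena of the required size.

Fix a local rule and take the corresponding sign rule. By Lemma~\ref{lem:keys}, there is a key $\omega$ for which its ideal run is regular with probability at least $1-1/(2n)$. At a regular pair $(\sigma,v)$, the improving set of $\mathcal G_\omega$ is $\{i:\sigma_i\ne z_v(i)\}$, by Theorems~\ref{thm:realize} and~\ref{thm:transfer}(i). A regular ideal run is therefore a prefix of the sign rule's run on $\mathcal G_\omega$, and it has at least $T_n$ iterations. By Theorem~\ref{thm:transfer}(ii), the two rules can be coupled to agree for the first $T_n$ iterations, except with probability $T_n\tau=1/(2n)$.
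\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let the key contain independent bits for all records, and let the circuit perform a table lookup. The number $N$ of states then depends only on $n$. Repeat the preceding proof with $S=f(N)$, using Lemma~\ref{lem:regular} in place of Lemma~\ref{lem:keys}.
\end{proof}

\section{Conclusion}

In stochastic discounted games, no rule that chooses switches from current values and positive advantages has a polynomial iteration bound in the number of states if it remembers only $N^{1-\varepsilon}$ bits. Randomization, simultaneous switches and unlimited computation do not change this. The opponent's response can hide where progress is being made, and return gates hide how much.

Two questions remain open. First, does a comparable unconditional bound hold for deterministic games, or for games of polynomial encoding length? Second, does it extend to rules that observe the exact gain of each candidate switch? Such a rule can detect the switch that completes a lock, so the present construction does not apply to it.

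\appendix

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

\begin{proof}
Fix the rule's random choices and a node $v$. Whether phase $v$ is reached, and the configuration in which it starts, depend only on the records of earlier nodes. Condition on these records and on $\zeta_v$. By Chernoff bounds, except with probability $e^{-\Omega(n)}$, one has $|\Fr(v)|\le n/100$, and the starting strategy has at least $0.49n$ agreements and at least $0.49n$ disagreements with $z_v$ outside $\Fr(v)$. Assume this.

Consider the strategies that the rule would visit if the target remained $z_v$ forever. There are at most $n+1$ of them, and the conditioning determines them. The actual phase follows a prefix of this sequence. The labels of $v$ and the records of later nodes still have their original distribution and are independent across coordinates.

Fix $\sigma$ in the sequence, and let $Y=\{i\notin\Fr(v):\sigma_i\ne z_v(i)\}$. Each of the following statements fails with probability $e^{-\Omega(\lambda)}$.
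\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If $|Y|\ge2\theta_v$, then (R2) holds. Here $|Y\cap V_v|$ has mean at least $2\lambda$.
\item If $|Y|\le\theta_v/2$, then (R2) fails. Here the mean is at most $\lambda/2$.
\item If $|Y|\le2\theta_v$, then some lock of $v$ is complete. The number of $i\in Y$ with $\ell_v(i)\in[\lambda]$ has mean at most $\lambda/4$. If it is below $\lambda$, some lock avoids $Y$, and all locks of $v$ avoid $\Fr(v)$.
\item If $|Y|\ge\theta_v/2$, then (R3) holds.
\end{enumerate}

For (4), fix a lock $C$ of $u\in\Pe(v)$, and put $p=1/(8\theta_u)\ge\lambda/(8\theta_v)$, so that $np\ge\lambda$. By~\eqref{eq:interval}, every node of $\Path(u)$ that precedes $v$ lies in $\Cl(v)$. Thus each $i\notin\Fr(v)$ belongs to $C$ with probability between $0.99p$ and $p$. Each other coordinate does so with probability at most $p$. The bit $\zeta_u(i)$ is uniform and independent of this event.

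The number of guards therefore has mean at least $0.99p|Y|/2\ge\lambda/40$. The mean of $|C|$ lies in $[0.98np,np]$, the mean number of decoys is at least $0.24np$, and the mean of $|C\cap(\Fr(v)\cup\Phi_v)|$ is at most $0.02np$. Except with probability $e^{-\Omega(\lambda)}$, there is a guard, $0.9np\le|C|\le1.1np$, there are at least $0.22np$ decoys, and the intersection has at most $0.09np$ elements. A union bound over the at most $D\lambda$ locks gives (4).

A union bound over all nodes and all strategies in their sequences gives total failure probability $T_nn^{O(1)}e^{-\Omega(\lambda)}=e^{-\Omega(\log^3n)}$. Suppose nothing fails. The first strategy of each phase satisfies (R2) by (1), and the later ones do so by the definition of the run. By (2) and (4), they all satisfy (R3). The strategy that ends phase $v$ violates (R2), so it completes a lock of $v$ by (1) and (3). While $v$ stays closed, all switches in $\Phi_v$ go toward $z_v$, by Lemma~\ref{lem:disjoint}(a). This gives (R1) in every phase.
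\end{proof}

\section{Proof of Theorem~\ref{thm:realize}}\label{app:realize}

Fix a key and a regular pair $(\sigma,v)$. The proof modifies the network by forcing a few gates into their intended ranges. It then computes the solution of the modified network and checks that this solution satisfies the original equations. Uniqueness identifies the two solutions.

\subsection{The modified network}

There are two cases.
\begin{description}[leftmargin=*]
\item[Case A: no lock of $v$ is complete.] Put $s_1\cdots s_D=\ad(v)$, $\kappa=D+1$, $c=1$, and $y=F=Z_D$. Let $d(x)=30$ for the literals $(i,z_v(i))$ and $d(x)=1$ for the others.
\item[Case B: some lock of $v$ is complete.] Put $\kappa=|v|+1$, $s_1\cdots s_\kappa=v1$, $c=c_\kappa$, $y=Y_\kappa$, $F=F_\kappa$, and $d=d_v$.
\end{description}
Call the stages and levels $k\le\min\{\kappa,D\}$ \emph{relevant}, and call the literals $(i,z_v(i))$ \emph{target literals}. By (R1) and (R3), a relevant stage has a complete lock exactly when $s_k=1$. This includes stages whose string is not a node, since empty locks are complete. An active stage $k<\kappa$ implements a node of $\Cl(v)$.

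Write $\widehat U_k$ and $\widehat Y_k$ for the right sides of the original equations. Make the following replacements.
\begin{enumerate}[label=(M\arabic*),nosep]
\item At a relevant stage, $U_k=Z_{k-1}+4A_k$ if $s_k=1$. If $s_k=0$, then $U_k$ is the projection of $\widehat U_k$ onto $[Z_{k-1},Z_{k-1}+4\Delta_k]$.
\item In Case B, $Y_\kappa=\min\{F+40c,\widehat Y_\kappa\}$.
\item $W_i=\max\{F-3,Q_{i,\sigma_i}\}$ for all $i$.
\item At each active stage $k<\kappa$, $Y_k=\max\{y+c,\widehat Y_k\}$.
\end{enumerate}
The modified network is stopping. All values below refer to its solution.

Set $b_{D+1}=30$, $\delta_{D+1}=60/c_D$ and $\xi=5\delta_\kappa$. By~\eqref{eq:scales}, for $0\le k\le D$,
\begin{equation}\label{eq:small}
 \delta_k\le\delta_{k+1}/10,\qquad 2\mu_kb_{k+1}\le\delta_{k+1},\qquad 2b_{k+1}\le c_k-10.
\end{equation}
Moreover $\xi\le\eta/(10\lambda)$, and $\xi\le\epsilon_\kappa$ in Case B.

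\subsection{Ranges}

By (M1) and~\eqref{eq:valid}, all relevant levels are valid. Also $Z_{k-1}\le F_k\le Z_{k-1}+A_k$ at relevant stages. Summing gives
\begin{equation}\label{eq:floor}
 0\le F-Z_k\le b_{k+1}/4\qquad(0\le k<\kappa).
\end{equation}

For a relevant $k\ge1$, apply Lemma~\ref{lem:network} to the gates of all later stages, together with $Y_k$, the gates $P'_{k,x}$, and their auxiliary gates. The outside inputs of this set are the $W_i$, $F_k$, $Z_k$ and the level-$k$ signals. All are at least $F_k-3$, so every gate of the set is at least $F_k-3\ge Z_k-R_k$. For $k=0$, the same argument for the gates of all stages gives the lower bound $-3$. Thus Lemma~\ref{lem:selector} applies to every selector of a relevant level.

In Case B, the bound for $k=\kappa$ gives $y\ge F-3$ and $P_{\kappa+1,x}\ge F-3$. By (M2),
\begin{equation}\label{eq:lift}
 (1-\mu_\kappa)P_{\kappa+1,x}+\mu_\kappa Z_\kappa\ge F-3+c^2\ge y+30c.
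\end{equation}
Nothing more is needed about the stages after $\kappa$. In both cases,
\begin{equation}\label{eq:range}
 Z_k-3\le F-3\le y,\qquad y+30c\le Z_k+b_{k+1}\qquad(0\le k<\kappa).
\end{equation}
By (M3),~\eqref{eq:floor} and Lemma~\ref{lem:selector}, every hub of a relevant stage is at least $F-3$.

\subsection{Values of the literals}

Assign a stage $k(x)$ and a number $q_x$ to each literal $x$.
\begin{itemize}[nosep]
\item If $x$ is a lock literal of the $j$th lock at a relevant stage $k$, put $k(x)=k$ and $q_x=H_{k,j}$.
\item If $x$ is raised at a relevant stage $k$, put $k(x)=k$ and $q_x=Z_k+R_k$.
\item Otherwise call $x$ \emph{ordinary}, and put $k(x)=\kappa$ and $q_x=y+d(x)c$.
\end{itemize}
This is well defined by Lemma~\ref{lem:disjoint}(b,c), because a raised literal is the opposite of the unique lock literal at its coordinate. A raised literal is a target literal by Lemma~\ref{lem:disjoint}(a), and it has $q_x\ge y+30c$. In all three cases, $F-3\le q_x\le Z_{k(x)-1}+b_{k(x)}$. Hence
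\begin{equation}\label{eq:qrange}
 |q_x-Z_k|\le2b_{k+1}\qquad(0\le k<k(x)).
\end{equation}
The claim is that
\begin{equation}\label{eq:literal}
 |Q_x-q_x|\le4\delta_\kappa .
\end{equation}

Lemma~\ref{lem:selector} shows that $P_{k(x),x}$ is within $\delta_{k(x)}+\delta_{k(x)-1}$ of $q_x$. For an ordinary literal in Case B, this uses~\eqref{eq:lift}.

Now consider a stage $k<k(x)$. There $x$ is neither a lock literal nor raised. If the stage is active, with node $u$, then $Y_k+d_u(x)c_k\ge q_x$, for the following reason. If $d_u(x)\ge1$, the left side is at least $Z_k-3+c_k$ by (M4) and~\eqref{eq:range}, and~\eqref{eq:qrange} applies. If $d_u(x)=0$, the coordinate of $x$ lies in $V_u$. It then lies in no lock of a later stage and, by Lemma~\ref{lem:disjoint}(c), in no trigger set of a later active stage. So $x$ is an ordinary nontarget literal with $d(x)=1$, and $q_x=y+c\le Y_k$.

The truncations at $Z_k+R_k$ and $Z_{k-1}+R_{k-1}$ also exceed $q_x$. Mixing $P_{k+1,x}$ with $Z_k$ increases its distance from $q_x$ by at most $2\mu_kb_{k+1}\le\delta_{k+1}$. The two selectors add at most $\delta_k+\delta_{k-1}$. The total error over all stages is at most $3\sum_{k\le\kappa}\delta_k\le4\delta_\kappa$, which proves~\eqref{eq:literal}.

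Write $q_i=q_{(i,\sigma_i)}$. Since $q_i\ge F-3$, (M3) gives $|W_i-q_i|\le4\delta_\kappa$.

\subsection{Values of the hubs}

Let $C$ be a lock at a relevant stage $k$, with string $u$, rank $r$ and hub $H$. By Lemma~\ref{lem:selector},
\begin{equation}\label{eq:hub}
 H=\min\{Z_{k-1}+b_k,\ \eta+\low_r(q_i:i\in C)+e\},\qquad|e|\le\xi.
\end{equation}
If $C$ is complete, then all these $q_i$ equal $H$. Since $\eta>\xi$, it follows that $H=Z_{k-1}+b_k\ge y+30c$. The same holds if $C$ is empty. If $C$ is incomplete, the claim is that
\begin{equation}\label{eq:open}
 y+c+\eta/2\le H\le y+30c-\eta.
\end{equation}

There are two kinds of incomplete lock. If $u\in\Cl(v)\cup\{v\}$, then Lemma~\ref{lem:disjoint} shows that each current literal on $C$ is a lock literal of $C$ or is ordinary with value $y+c$. The second type occurs. If $u\in\Pe(v)$, then (R3) provides a guard, whose current literal is ordinary with value at most $y+c$. By (R3), at most $\lfloor|C|/10\rfloor$ current literals on $C$ are raised.

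For either kind, choose $r$ coordinates of $C$ whose current literals are not raised, including one with $q_i\le y+c$. Put $m=\max\{H,y+30c\}$. Then~\eqref{eq:hub} gives
\[
 H\le m-29c/n+\eta+\xi\le m-\eta.
\]
So $m=y+30c$, which proves the upper bound. In particular, the second term attains the minimum in~\eqref{eq:hub}.

For the first kind, $H\ge\min\{H,y+c\}+\eta-\xi$, which gives the lower bound. For the second kind, $H\ge\min\{H,y\}+\eta-\xi$, so all $q_i$ on $C$ are at least $y$. Decoys have $q_i\ge y+30c$, and any $r$ coordinates of $C$ include at least $|C|/10$ decoys. Hence $H\ge y+3c$. This proves~\eqref{eq:open}.

Consequently, every literal has $q_x\ge y$, and every target literal has $q_x\ge y+c+\eta/2$.

\subsection{The modifications have no effect}

\emph{(M1).} If $s_k=1$, one hub equals $Z_{k-1}+b_k$ and the others are at least $Z_{k-1}-3$. Since $b_k/\lambda-3\ge4A_k$, it follows that $\widehat U_k=Z_{k-1}+4A_k$. If $s_k=0$, then $k<\kappa$ and all locks of the stage are incomplete. By~\eqref{eq:open} and~\eqref{eq:range}, the hubs lie in $[Z_k-3,Z_k+b_{k+1}]$. Since $Z_k-Z_{k-1}\in[\Delta_k,2\Delta_k]$, the value $\widehat U_k$ lies in the interval of (M1).

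\emph{(M2).} In Case B, write $\epsilon=\epsilon_\kappa$. Every selected input of the curtain is at least $y-4\delta_\kappa$. If $\sigma$ disagrees with $z_v$ at $i\in V_v^-$, its literal is ordinary and $q_i=y$. If it disagrees at $i\in V_v^+$, its literal belongs to a pending lock and $q_i\le y+30c$. By (R2), at least $\lambda$ selected inputs are therefore at most $y+30\epsilon c+4\delta_\kappa$. Thus
\[
 \widehat Y_\kappa-y=-\epsilon(y-F)+e,\qquad-\xi\le e\le30\epsilon c+\xi.
\]
If $y=F+40c$, this gives $\widehat Y_\kappa<y$, contrary to (M2). Hence $y=\widehat Y_\kappa$, and $y-F=e/\epsilon\ge-1$.

\emph{(M3).} In both cases $y\ge F-1$, so $Q_x\ge y-4\delta_\kappa>F-3$.

\emph{(M4).} Let $k<\kappa$ be active, with node $u\in\Cl(v)$, and put $g=y+c$. It suffices to show that $Y_k=g$ implies $\widehat Y_k\ge g$. Since $V_u\cap V_v=\varnothing$, all $q_i$ with $i\in V_u$ are at least $g$. Every selected input is thus at least $g-4\delta_\kappa$.

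Suppose $\sigma_i=z_u(i)$. If $i\in V_u^-$, the selected input is at least $g+\eta/2-4\delta_\kappa$, because the current literal is a target literal. If $i\in V_u^+$, the literal is raised at stage $k$, and the same bound follows from $\epsilon_k(Z_k+R_k-g)\ge\epsilon_kR_k/2\ge1$.

By (R1), any $\lambda$ selected inputs include such an agreeing coordinate. The selector's output is therefore at least $g+\eta/(2\lambda)-\xi\ge g+\eta/(3\lambda)$. This also holds if fewer than $\lambda$ inputs are selected. By~\eqref{eq:range}, $g-F_k\le2\Delta_k$, so
\[
 \widehat Y_k-g\ge(1-\epsilon_k)\frac{\eta}{3\lambda}-\frac2{c_k}>0.
\]

The solution of the modified network thus satisfies all original equations. By Lemma~\ref{lem:network}, it is the solution of the original network.

\subsection{The signs}

Fix a coordinate, with target literal $x$ and other literal $x'$. The literal $x'$ is not raised. If it is ordinary, then $q_{x'}\le y+c\le q_x-\eta/2$. If it is a lock literal, its lock belongs to a pending node by Lemma~\ref{lem:disjoint}(a), and is incomplete by (R3). Then $q_{x'}\le y+30c-\eta$. In that case $x$ is not a lock literal, so $q_x\ge y+30c$. In both cases,~\eqref{eq:literal} gives
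\[
 Q_x-Q_{x'}\ge\eta/2-8\delta_\kappa>0.
\]
This proves Theorem~\ref{thm:realize}.\qed

\end{document}
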